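# Fair Pivot Rules Are Strongly Polynomial for the Assignment Problem on Strongly Feasible Bases

Claude

*Autonomous unpublished manuscript*

Consider the primal simplex method with strongly feasible bases on an $n\times n$ assignment problem with $m$ arcs. We show that if arcs are priced singly or a row at a time, in any order, the method stops within $O(nm)$ passes over the arcs. For integer costs of absolute value at most $C$ it stops within $O(n\log nC)$ passes, and some pivot sequences need this many. Hence the row most negative rule, block search, and the rules of Cunningham and Zadeh make strongly polynomially many pivots. Dantzig's rule makes $O(n^{3/2}m\log n)$ pivots. Polynomial bounds on passes are also given for network flows with small integer capacities and for a perturbed form of the matroid intersection program.

NETWORK simplex codes seldom look for the best entering arc. They sweep through the arcs, a row or a block at a time, and pivot on the best arc in that part of the list (Glover et al. [1974], Király and Kovács [2012]). We prove that this practice is strongly polynomial on the assignment problem, provided the leaving arc is chosen by the standard rule of Cunningham [1976] and Barr et al. [1977]. The entering rule need only be fair, which means roughly that no arc is neglected for long.

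Hung [1983] obtained a bound of $n^3\ln\Delta$ pivots, where $\Delta$ is the initial optimality gap, by postponing every nondegenerate pivot until no degenerate one remains. He expected the unmodified algorithm of Barr et al. to be the faster one. We show that, with the row most negative rule, that algorithm needs $O(n^2\log nC)$ pivots and $O(n^3\log nC)$ operations in all.

Orlin [1985] proved bounds of $O(n^2\log nC)$ and $O(n^2m\log n)$ pivots for Dantzig's rule, which prices every arc at every pivot. We improve the second by a factor of $\sqrt n$. Other polynomial bounds belong to rules built for the purpose. These include the scaling rule of Ahuja and Orlin [1992], the rule of Akgül [1993], whose $O(n^2)$ pivot bound is smaller than ours, and the rule of Orlin [1997] for general flows. The short pivot sequences of Kukharenko and Sanità [2026] and Sanità [2026] are steered by a better solution computed separately.

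For the sweeping rules, Cunningham [1979] bounded the number of consecutive degenerate pivots. To our knowledge, only pseudopolynomial bounds were known for the total. On general linear programs, Cunningham's and Zadeh's rules are exponential (Avis and Friedmann [2017], Disser et al. [2023]).

## 1. STRONGLY FEASIBLE BASES AND PASSES

We work with the minimum cost flow problem

$$\text{Minimize } cx\quad\text{s.t. } \sum_j x_{ij}-\sum_j x_{ji}=b_i \text{ for every node } i;\quad 0\le x_a\le u_a \text{ for every arc } a.$$

The network is connected and has $m$ arcs. Each $b_i$ is an integer, each $u_a$ is a positive integer or infinite, and the set of feasible flows is bounded. The costs are real. In the assignment problem there are $n$ origins with $b_i=1$ and $n$ destinations with $b_j=-1$, and the $m\le n^2$ arcs are uncapacitated and lead from origins to destinations. The arcs leaving one origin form a "row."

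A basis consists of a spanning tree and a choice of bound for each other arc. Fix a root $r$, which in the assignment problem is an origin. A feasible basis is "strongly feasible" if one more unit can be sent along the tree from any node to the root. The leaving rule of Cunningham [1976] preserves this property. Throughout Sections 1–3, the method starts from such a basis and uses this rule. In the assignment problem, when $(i,j)$ enters, the other arc of row $i$ on the pivot cycle leaves (Barr et al.).

For each node $v$, obtain $b^v$ from $b$ by adding one at $v$ and subtracting one at $r$. A strongly feasible basis is feasible for every $b^v$. Let $x^v$ be its basic solution for $b^v$, so that $x^r$ is the current flow, and put

$$w_v=cx^v.$$

If $(i,j)$ is a tree arc, then $x^i-x^j$ is one unit of flow on that arc, so $w_i-w_j=c_{ij}$. Thus the $w_v$ are dual variables for the basis, and the reduced costs are

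$$\bar c_{ij}=c_{ij}-w_i+w_j.$$

The "violation" of an arc is $-\bar c_a$ if it is nonbasic at zero, $\bar c_a$ if it is nonbasic at capacity, and zero if it is basic. An arc is "eligible" if its violation is positive.

We describe entering rules by one operation.

*Test of a block.* A block is any set of arcs. If it contains an eligible arc, pivot on one of its arcs of largest violation. Otherwise do nothing.

Any pivot is a test of a block of one arc, and an arc that is ineligible at some basis may be regarded as tested there. A "pass" is a stretch of consecutive tests whose blocks together contain every arc. Blocks may overlap, repeat, and be chosen adaptively. A rule is "fair" if its runs can be cut into passes containing, on average, a number of pivots polynomial in the numbers of nodes and arcs.

## 2. THE POLYNOMIAL BOUNDS

The usual dual variables $w_v-w_r$ move in both directions. The $w_v$ move in only one, like the prices in the auction algorithm of Bertsekas [1988]. The following lemma is a node-by-node form of the familiar perturbation argument (see Orlin [1985]).

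**LEMMA 1.** *A pivot on an arc of violation $\delta$ increases no $w_v$ and decreases $\sum_v w_v$ by at least $\delta$.*

*Proof.* The old and new vectors $x^v$ are integral and feasible for $b^v$, and they differ only on the old tree and the entering arc. Their difference is therefore a nonnegative integer multiple $\theta_v$ of the pivot cycle, and $w_v$ falls by $\theta_v\delta$. If every $\theta_v$ were zero, neither the flow nor the reduced costs would change. But the entering arc either becomes basic or moves to its other bound. ∎

It follows that the method ends at an optimal strongly feasible basis. We mark the quantities of that basis with an asterisk. Define

$$e_v=w_v-w_v^*\ge0,\qquad E=\max_v e_v.$$

These errors never increase, and $e_r$ is the optimality gap. The vector $y=x^{*v}-x^v$ is a circulation of cost $-e_v$. Evaluating this cost with the current and with the final reduced costs gives

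$$e_v=\sum_a(\text{violation of }a)\,|y_a|,\tag{1}$$

$$e_v=\sum_a|\bar c_a^*|\,|y_a|.\tag{2}$$

If $E=0$, the current basis is optimal. Indeed, $\bar c=\bar c^*$, and by (2) with $v=r$, every arc of nonzero reduced cost carries its final flow.

Choose positive integers $t_i$, $\beta$ and $\sigma$ with the following property. Whenever $y$ is the difference of two flows feasible for the same $b^v$:

- the circulation $y$ carries at most $t_i$ units through node $i$;
- $\sum_{a\in A}|y_a|\le\beta$ for every tested block $A$;
- $|y_a|\le\sigma$ for every arc $a$.

Put $K=\sum_i(t_i+\beta)$. The next lemma bounds the error left after a pass by the progress made during it.

**LEMMA 2.** *If $w_i$ falls by $D_i$ during a pass, then at the end of the pass*

$$E\le\sum_i(t_i+\beta)D_i.$$

*Proof.* Let $a=(i,j)$ be eligible at the end of the pass. If $a$ is then at zero, put $g_a=w_i-w_j-c_a$ and $h(a)=j$. If it is at capacity, put $g_a=w_j-w_i+c_a$ and $h(a)=i$. The final value of $g_a$ is the final violation of $a$. By Lemma 1, it exceeds any earlier value of $g_a$ in the pass by at most $D_{h(a)}$.

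Assign $a$ to one test of the pass whose block contains it. Let $\delta(a)$ be the violation of the arc that entered at that test, or zero if none did. We claim that $g_a\le\delta(a)$ at some moment of the pass. If $a$ was nonbasic at the same bound throughout, this held just before the test. If $a$ was basic at some moment, then $g_a=0$ there. Otherwise $a$ jumped between its bounds, and $g_a<0$ just after its last jump. Therefore, at the end of the pass,

$$\text{violation of }a\le D_{h(a)}+\delta(a).$$

Now apply (1) at the end of the pass, and discard the terms of ineligible arcs, which are nonpositive. On an eligible arc $a$, the circulation $y$ carries $|y_a|$ units into $h(a)$. The terms $D_{h(a)}$ thus contribute at most $\sum_i t_iD_i$. The terms $\delta(a)$ contribute at most $\beta$ times the sum of the violations of all entering arcs. By Lemma 1 this is at most $\beta\sum_iD_i$. ∎

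To remove the dependence on the costs we use a simple relative of a lemma of Goemans (see Radzik [1992]).

**LEMMA 3.** *Fix weights $\gamma_1,\dots,\gamma_m\ge0$. Let $E_1,\dots,E_p$ be positive numbers, each of the form $\sum_a\gamma_az_a$ with every $z_a\in\{0\}\cup[1,\sigma]$. If $E_{k+1}\le E_k/(\sigma+1)$ for all $k<p$, then $p\le m$.*

*Proof.* Let $Z_k$ be the support of the vector $z$ for $E_k$. If every index in $Z_k$ belonged to a later support, then

$$E_k\le\sigma\sum_{a\in Z_k}\gamma_a\le\sigma\sum_{l>k}E_l<E_k.$$

So each $Z_k$ contains an index that belongs to no later support. These $p$ indices are distinct. ∎

**THEOREM 1.** *Any $2K$ consecutive passes reduce $E$ by at least half. The basis is optimal after at most $2Km\lceil\log_2(\sigma+1)\rceil$ passes. If the costs are integers and the initial error $E_0$ is positive, it is also optimal after at most $2K(1+\log_2E_0)$ passes.*

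*Proof.* Let $E$ and $E'$ be the errors before and after $2K$ passes. During these passes each $w_i$ falls by at most $E$ in total, and the error is always at least $E'$. Summing Lemma 2 over the passes gives $2KE'\le KE$.

Hence $2K\lceil\log_2(\sigma+1)\rceil$ passes divide the error by at least $\sigma+1$. By (2), Lemma 3 applies with $\gamma_a=|\bar c_a^*|$, so the error is zero after $m$ such periods. With integer costs the error is an integer, and it is zero after $1+\lfloor\log_2E_0\rfloor$ halvings. ∎

Every fair rule therefore makes strongly polynomially many pivots when the capacities are polynomially bounded. The same holds for transportation problems with polynomially bounded integer supplies and demands, such as transport between two uniform distributions on finite sets. Some restriction on the size of the flows is necessary, because Dantzig's rule completes a pass at every pivot and is exponential on the networks of Zadeh [1973].

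We now specialize to the assignment problem. A block has "width" at most $k$ if some $k$ nodes meet all its arcs. Let $L=m$ for real costs. For integer costs with $|c_{ij}|\le C$, where $C\ge1$, let $L=\min\{m,\,1+\log_2 2nC\}$.

**THEOREM 2.** *On an assignment problem with strongly feasible bases, any run whose blocks have width at most $k$ reaches an optimal basis within $8(k+2)nL$ passes. Consequently every fair rule makes a number of pivots polynomial in $n$ alone. In particular:*

*(a) The row most negative rule, which tests the rows cyclically, makes $O(n^2L)$ pivots and $O(n^3L)$ arithmetic operations.*

*(b) Block search, which tests successive blocks of $p\le m$ arcs in any fixed cyclic order, makes $O(nmL)$ pivots. The case $p=1$ is Cunningham's least recently considered rule. If $m=n^2$, $p=n$, and the arcs are listed by rows, the bounds in (a) hold.*

*(c) The least recently basic rule, the least recently entered rule, and Zadeh's least often entered rule make $O(nmL)$ pivots, however ties are broken.*

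*(d) Entering a uniformly random eligible arc takes $O(nmL\log n)$ pivots in expectation.*

*Proof.* Under $b^v$ every demand is at most one. Every supply is at most one, except that one supply may be two. We may therefore take $\sigma=1$, $t_i=2$ and $\beta=2(k+1)$, which gives $K=4(k+2)n$. Also $E_0\le2nC$. Theorem 1 gives the bound on passes. Every block has width at most $n$, which gives the assertion about fair rules.

In (a) the width is one. A pass prices $m$ arcs and makes at most $n$ pivots, each taking $O(n)$ operations. In (b) the width is at most $p$, and a pass has $\lceil m/p\rceil$ tests. In the special case the width is at most two.

For (c) and (d), cut the run successively into shortest stretches in which every arc is ineligible at some basis. These are the "stages" of Cunningham [1979], and each is a pass of width one. By minimality, some arc $a$ is eligible before every pivot of a stage. Under the first two rules of (c), an arc that has entered during the stage ranks behind $a$ and cannot enter again. A stage thus has at most $m$ pivots.

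Under Zadeh's rule, each entering arc has previously entered no more often than $a$, and $a$ itself can enter only at the last pivot of the stage. The largest count therefore rises by at most one per stage. The number of pivots is again at most $m$ times the number of stages.

In (d), a given arc stays eligible through $t$ pivots with probability at most $(1-1/m)^t$. Whatever the past, the expected length of a stage is then $O(m\log m)$. ∎

Dantzig's rule is the case $k=n$, with one pivot per pass, so Theorem 2 gives $O(n^2m)$ pivots. The errors $e_v$ yield a better bound. The idea of charging pivots to the arcs that matter at the current scale is adapted from the analysis of shortest paths by Hansen et al. [2014].

**THEOREM 3.** *On an assignment problem with real costs and strongly feasible bases, Dantzig's rule makes at most $8n^{3/2}m(6+2\log_2n)$ pivots.*

*Proof.* Consider a basis with $E>0$, and let $\delta$ be its largest violation. We have $\bar c^*\ge0$ and $\bar c_{ij}=\bar c^*_{ij}-e_i+e_j$. In particular, $e_i-e_j=\bar c^*_{ij}\le E$ on each tree arc.

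Call a tree arc heavy if $\bar c^*_{ij}\ge E/(16n^2)$, and let $k<2n$ be the number of heavy arcs. The values $\bar c^*$ of the other tree arcs sum to less than $E/(8n)$. Choose $v$ with $e_v=E$. Then $E=\sum_a\bar c_a^*x_a^v$, and $x^v$ is a 0–1 vector. Hence $k\ge1$, and some heavy arc $(i,j)$ with $x^v_{ij}=1$ has $e_i-e_j\ge E/(2k)$.

Deleting the heavy arcs leaves $k+1$ subtrees. The errors of all nodes therefore lie in $k+1$ intervals of total length less than $E/(8n)\le E/(4k)$. Removing these intervals from $[e_j,e_i]$ leaves at most $k$ gaps, one of which has length at least $E/(4k^2)$.

Let $S$ be the set of nodes whose errors lie above this gap. No tree arc enters $S$, and $(i,j)$ carries a unit of $x^v$ out of $S$. So $S$ has positive net supply under $b^v$, and $x^{*v}$ is positive on some arc leaving $S$. That arc has $\bar c^*=0$, so its violation is at least $E/(4k^2)$.

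Since $x^{*v}$ has total flow at most $n$, equation (1) also gives $\delta\ge E/n$. The geometric mean of the two bounds is

$$\delta\ge E/(2k\sqrt n).$$

For an integer $p$, let $k_p$ be the number of arcs with $2^p/(32n^2)\le\bar c_a^*\le2^p$. While $2^{p-1}<E\le2^p$, we have $k\le k_p$ and $\sum_ve_v\le2n\cdot2^p$. By Lemma 1, at most $8n^{3/2}k_p$ pivots start in this range. Each arc is counted in at most $6+2\log_2n$ of the numbers $k_p$. ∎

## 3. A LOWER BOUND

The Bellman–Ford method needs only $n$ passes, so one might suspect that the logarithm in Theorem 2 is unnecessary. The following theorem shows that it is needed. For $\ell\ge\log_2s$, it matches the upper bound within a constant factor.

**THEOREM 4.** *Let $s\ge16$ be a power of two, and let $1\le\ell<s$. There is an assignment problem with $n=s+\ell+1$ and integer costs between $0$ and $C=4^\ell$ on which some run with strongly feasible bases has $\ell\lfloor s/12\rfloor=\Omega(n\log C)$ passes of width one, each with at least $n$ pivots.*

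*Proof.* The origins are the root $r$, hubs $h_0,\dots,h_{\ell-1}$, and main origins $0,\dots,s-1$. The destinations are $R$, $H_0,\dots,H_{\ell-1}$, and main destinations $0,\dots,s-1$. Write $\varepsilon_k=4^{\ell-k}$, and let $\oplus$ denote bitwise addition modulo two. The arcs are:

- $(r,R)$, of cost zero;
- from every other origin to $R$ and to every $H_k$, of cost zero;
- from $h_k$ to every main destination, of cost $\varepsilon_k/2$;
- from main origin $i$ to main destination $i\oplus k$, of cost $\varepsilon_k$, for $0\le k\le\ell$. This arc has "level" $k$.

A "star" is a basis in which $r$ is assigned to $R$, each $h_k$ is assigned to $H_k$, and every origin other than $r$ has its degenerate arc to $R$. A star is strongly feasible. We start from the star in which all main origins are assigned at level zero. We use the labels $d_v=w_v-w_r$, so that $\bar c_{ij}=c_{ij}-d_i+d_j$.

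Phase $k$, for $k=0,\dots,\ell-1$, moves all main origins from level $k$ to level $k+1$. Write $\varepsilon=\varepsilon_k$. Pair each main origin $i$ with $i'=i\oplus k\oplus(k+1)$, and put $j=i\oplus k$ and $j'=i'\oplus k$. Then $(i,j')$ and $(i',j)$ have level $k+1$ and cost $\varepsilon/4$. In a star of this phase, main destinations have label $-\varepsilon$ or $-\varepsilon/4$, and all other nodes have label zero. For each of the $s/2$ pairs in turn, perform the following "exchange."

*Step 1:* Enter $(i',j)$, of reduced cost $-3\varepsilon/4$. Now $d_{j'}=-7\varepsilon/4$.

*Step 2:* Enter $(h_k,j')$, of reduced cost $-5\varepsilon/4$. Now $h_k$ and $H_k$ have label $-5\varepsilon/4$.

*Step 3:* For each origin $q\notin\{r,i,i',h_k\}$, enter $(q,H_k)$, of reduced cost $-5\varepsilon/4$. Take these origins in a fixed order in odd-numbered exchanges, and in the reverse order in even-numbered ones.

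*Step 4:* Enter $(i,j')$, of reduced cost $-3\varepsilon/2$. Arc $(i,j)$ leaves, and $i$ and $i'$ trade destinations. Now $i'$ has label $3\varepsilon/4$, while $h_k$ and the origins of Step 3 have label $\varepsilon/4$.

*Step 5:* Enter the arcs to $R$ from the origins of Step 3, then from $h_k$, then from $i'$. They are eligible because these origins have positive labels.

Every pivot outside Step 4 replaces the degenerate arc of one origin. The exchange has $2n-3$ pivots and ends at a star. It remains to show that any six consecutive exchanges of a phase form a pass, that is, that every arc is ineligible at some moment during them.

Arc $(r,R)$ is always basic. After Step 2, every destination except $j'$ has label at least $-5\varepsilon/4$. Costs are nonnegative and $(h_k,j')$ is basic, so no arc from $h_k$ is then eligible.

Consider any other arc $(q,z)$. At most one of the six exchanges has $q\in\{i,i'\}$, and at most one has $z\in\{j,j'\}$. Hence two consecutive exchanges have neither property, and $z$ is assigned to the same origin $q'$ during both. If $q'=q$, the arc is basic. Otherwise, in one of these two exchanges $q'$ does not precede $q$ in Step 3. Just after the pivot of $q$ in that step, $d_q=-5\varepsilon/4\le d_z$, so $(q,z)$ is ineligible. ∎

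## 4. OTHER LINEAR PROGRAMS

A weaker form of Theorem 1 needs no network. In the nondegenerate case, it extends to arbitrary passes the analysis of Dantzig's rule by Ye [2011] and Kitahara and Mizuno [2013]. Tests and passes are defined as before, with variables in place of arcs.

**THEOREM 5.** *Suppose that $\min\{cx: Ax=b,\ x\ge0\}$ has a bounded feasible set and $q$ nonbasic variables in each basis. Suppose also that every basic variable of every feasible basis lies between $1$ and an integer $\sigma$. Then, with arbitrary blocks, the simplex method reaches an optimal basis within $q^2\sigma(\sigma+1)\lceil\log_2(\sigma+1)\rceil$ passes.*

*Proof.* Raising any nonbasic variable leads to an adjacent vertex at which that variable is at least one, and no variable changes by more than $\sigma$. So every constraint coefficient in a feasible tableau has absolute value at most $\sigma$. A pivot of violation $\delta$ changes the reduced costs by $\delta$ times a row of the new tableau, hence each by at most $\sigma\delta$. It lowers the objective by at least $\delta$.

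Let $G$ and $G'$ be the optimality gaps before and after a pass. The violations of its entering variables sum to at most $G-G'$. Each variable had violation at most $G-G'$ when tested, and so has violation at most $(\sigma+1)(G-G')$ at the end. Evaluating an optimal vertex with the reduced costs at the end of the pass gives

$$G'\le q\sigma(\sigma+1)(G-G').$$

Thus $q\sigma(\sigma+1)$ passes halve the gap. The gap equals $\sum_j\bar c_j^*x_j$, summed over the $q$ nonbasic variables of an optimal basis, so Lemma 3 gives the stated bound. By nondegeneracy, a basis with zero gap is optimal. ∎

As an application, take two matroids on a set $V$ of $n\ge2$ elements, with rank functions $\rho_1,\rho_2$ and a common base. The linear program of Edmonds [1970] for a cheapest common base is

$$\text{Minimize } cx\quad\text{s.t. } x(V)=\rho_1(V);\quad x(S)\le\rho_k(S),\ \ \emptyset\ne S\subsetneq V,\ \ k=1,2.\tag{3}$$

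Barahona and Cunningham [1984] gave a finite simplex method for programs of this kind. Eliminating $x$ puts (3) in standard form in its slack variables, with $q=n-1$.

Fix $v_0\in V$. Put $p_1(S)=n|S|(n-|S|)$ and $p_2(S)=p_1(S)+|S|-n|S\cap\{v_0\}|$. The "perturbed program" replaces $\rho_k$ by $f_k=3n^5\rho_k+p_k$. It is feasible and bounded, since $0\le p_k\le n^3$ and $p_k(V)=0$.

**COROLLARY.** *Every feasible basis of the perturbed program is feasible for (3). If the simplex method for (3) starts at such a basis and takes its leaving variables from the perturbed ratio test, it stops within $O(n^{14}\log n)$ passes. In particular, this bounds the number of pivots of Dantzig's rule.*

*Proof.* The submodular inequality for $f_k$ is strict on incomparable sets. At a feasible point, the sets tight for $f_k$ therefore form a chain. The successive differences of this chain, with $\emptyset$ and $V$ included, partition $V$ into cells. For a cell $X$, the sum $x(X)$ is an integer. Modulo $n$ it is $0$ if $k=1$ and $|X|$ if $k=2$. Hence no proper nonempty set is a union of cells in both partitions.

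Form the bipartite graph in which each element of $V$ joins its two cells. It is connected and has $n$ edges, so there are at most $n+1$ cells and at most $n-1$ tight inequalities. Thus every feasible basis is nondegenerate, and its graph is a tree.

On such a basis, for any right-hand side, each coordinate of $x$ is a signed sum of at most $n$ cell sums. The slacks for the right-hand sides $\rho$ and $p$ are therefore integers, and those for $p$ have absolute value at most $2n^5$. Since the slacks for $3n^5\rho+p$ are nonnegative, so are those for $\rho$. This proves the first assertion. The slacks for $\rho$ are then at most $n$, so Theorem 5 applies to the perturbed program with $\sigma=3n^5(n+1)$. ∎

## 5. CONCLUSION

With strongly feasible bases, the fairness that Cunningham used to prevent stalling already makes the simplex method strongly polynomial on the assignment problem. No scaling, full pricing, or postponement of nondegenerate pivots is required.

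Two questions remain. The run in Theorem 4 chooses its tests adaptively, and we do not know whether a fixed cyclic order can be as slow. For real costs on dense networks, the worst number of passes of width one lies between order $n^2$ and order $n^3$.
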